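# The Sample Size Needed to Detect a Lower Dimensional Zero-Density Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, MacEachern and Peruggia gave conditions under which empty covering balls eventually reveal a lower dimensional set on which a density vanishes. We determine how many observations any method needs to detect such a set. Our density is constant on $[0,1]^d$, $d\ge2$, except within a small known distance $w$ of an unknown set, where it vanishes like a power of the distance. The covering numbers of the set are within a fixed, sufficiently large factor of $r^{-d_0}$, where $0<d_0<d$. The minimax sample size for testing against uniformity has order $w^{-d}$ if $d_0<d/2$, order $w^{-d}/\log(1/w)$ if $d_0=d/2$, and order $w^{-2(d-d_0)}$ if $d_0>d/2$. For $d_0\ge1$ the lower bound holds for connected sets. For $d_0\le d/2$ the same orders hold with an unknown Hölder background bounded away from zero. Curves in the plane are critical, and for them we construct a random rectifiable arc whose overlap with an independent copy has an exponential tail of optimal order. This arc also closes the known gap for detecting an undirected lattice crossing in Gaussian noise.

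## 1. Introduction

A density may vanish on a set $S$ of lower dimension than its support. Observations then accumulate near every point of $S$, and the set shows itself only through a shortage of nearby points. Luo, MacEachern and Peruggia [10] detect it by covering the support with balls of shrinking radius. For a fixed density, they give conditions under which the balls meeting $S$ are all empty, and the balls away from $S$ are all occupied, with probability tending to one.

Their theorem does not say how large the sample must be, or whether another method could use far fewer observations. The answer depends on the width $w$ of the zone in which the density is depressed, and on the Minkowski dimension $d_0$ of $S$. We take the density to be constant outside that zone, and we constrain $S$ only through its covering numbers. In this model the necessary and sufficient sample size has order

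$$
n_*(w)=\begin{cases}w^{-d},&0<d_0<d/2,\\ w^{-d}/\log(1/w),&d_0=d/2,\\ w^{-2(d-d_0)},&d/2<d_0<d.\end{cases}\tag{1}
$$

**Example 1.1.** The running example of [10] has $d=2$, $d_0=1$ and a zero of order four. Keep these values, let $S$ be an unknown curve of bounded length and of diameter bounded below, and let $f(x)\propto\min\{1,\operatorname{dist}(x,S)/w\}^4$. The two covering guarantees cannot hold together, for a small neighborhood of $S$, until $n$ is at least of order $w^{-8/3}$. The curve can be detected with order $w^{-2}/\log(1/w)$ observations, at which point almost every ball of radius $w$ in the square is still empty. No method detects all such curves with a sample of smaller order.

The lower bounds come from random sets whose neighborhoods rarely overlap much. The difficult case is that of Example 1.1. A curve that is hard to detect must be unpredictable at each of about $J=\log(1/w)$ scales, and still have bounded length. We let it turn by angles of order $J^{-1/2}$ at every scale. Its length depends only on the squares of these angles, so it stays bounded. Its direction performs a random walk across scales, which keeps it from following another curve for long.

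Section 2 explains (1) informally. Section 3 gives the limitation of covering balls, the random sets and the main theorem. Section 4 treats an unknown background. Section 5 gives a consequence for Gaussian noise and discusses earlier work, and Section 6 concludes. The longer proofs are in the appendices.

## 2. An Illustrative Example

This section is informal and is not used in the proofs. Consider a cube of side $r\ge w$ that meets $S$. It lacks about $nw^{d-d_0}r^{d_0}$ observations, while its count has standard deviation about $(nr^d)^{1/2}$. The squared ratio of these quantities is

$$
n\,w^{2(d-d_0)}\,r^{2d_0-d}.
$$

Three sets in the unit square show the three possible behaviors.

| Zero-density region | $d_0$ | Squared ratio | Most informative scale | $n_*(w)$ |
|---|---|---|---|---|
| Cantor set | $1/2$ | $nw^3/r$ | $r\approx w$ | $w^{-2}$ |
| Rectifiable curve | $1$ | $nw^2$ | all scales equally | $w^{-2}/\log(1/w)$ |
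| Snowflake curve | $3/2$ | $nwr$ | $r\approx1$ | $w^{-1}$ |

In each row, the sum of the squared ratios over dyadic $r\in[w,1]$ has order $n/n_*(w)$. This count supposes that we know a point of $S$ around which to place the cubes. The main theorem shows that it gives the right order even though no such point is known.

## 3. Main Result for a Uniform Background

Fix $d\ge2$, $0<d_0<d$, $K>0$ and $A\ge1$, and let $M=[0,1]^d$. We write $|E|$ for the volume of $E$ and $B_r(E)$ for its open $r$-neighborhood. The least number of balls of radius $r$ that cover $E$ is $\mathcal N_r(E)$. Positive constants $c,C$ may change from line to line and depend only on the fixed parameters. The notation $x\asymp y$ means $cy\le x\le Cy$. Throughout, $w$ is sufficiently small.

**Definition 3.1.** (Regions of dimension $d_0$) The class $\mathcal S=\mathcal S(d_0,A)$ consists of the compact sets $S\subset[1/8,7/8]^d$ with

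$$
A^{-1}r^{-d_0}\le\mathcal N_r(S)\le Ar^{-d_0},\qquad 0<r\le1.
$$

Such a set has Minkowski dimension $d_0$, and $|B_r(S)|\asymp r^{d-d_0}$. The number of dyadic cubes of side $r$ that meet $S$, or that meet $B_{Cr}(S)$, has order $r^{-d_0}$.

**Definition 3.2.** (Density of width $w$) For $S\in\mathcal S$ and $x\in M$, put

$$
\phi_S(x)=1-\min\{1,\operatorname{dist}(x,S)/w\}^K,\qquad q_S=\int_M\phi_S,\qquad f_S=\frac{1-\phi_S}{1-q_S}.
$$

We have $q_S\asymp w^{d-d_0}$, so we may assume $q_S\le1/2$. When $S$ is connected, $f_S$ satisfies Assumptions A.1–A.4 of [10], with both orders of smoothness equal to $K$ and with $\epsilon_0=w$.

We observe $n$ independent points. Their law is $\mathbb P_0$ if the density is uniform and $\mathbb P_S$ if it is $f_S$. The *risk* of a test is

$$
\mathbb P_0(\text{reject})+\sup_{S\in\mathcal S}\mathbb P_S(\text{accept}).
$$

Tests may be randomized, and may depend on $w$ and on the fixed parameters.

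### 3.1. Covering balls and the dimension of $S$

Take a finite nonrandom covering of $M$ by balls of radius $r$, and let $\epsilon\ge2r$. In the terminology of [10], a ball is *$\epsilon$-inside* if it meets $S$, and *$\epsilon$-outside* if its center is not in $B_\epsilon(S)$. The next result holds for every such covering.

**Proposition 3.3.** *There are $c,\epsilon_1>0$ with the following property for all small $w$. Let $S\in\mathcal S$ and $2r\le\epsilon\le\epsilon_1$. Suppose that the events "no $\epsilon$-outside ball is empty" and "all $\epsilon$-inside balls are empty" each have $\mathbb P_S$-probability at least $1/2$. Then $K>d_0$ and*

$$
n\ge c\,w^{-dK/(K-d_0)}.
$$

*Proof.* Take $\epsilon_1\le1/16$. A ball covering the origin is then $\epsilon$-outside. Since $f_S\le2$, the first event forces $nr^d\ge c$.

Let $U\subset M$ be the union of the inside balls. A maximal $4r$-separated subset of $S$ has at least $cr^{-d_0}$ points, and these lie in disjoint inside balls. Hence $|U|\ge cr^{d-d_0}$. For a small constant $t$ we have $|B_{tr}(S)|\le|U|/2$, so

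$$
\int_Uf_S\ge cr^{d-d_0}\min\{1,r/w\}^K.
$$

The second event forces $n\int_Uf_S\le\log2$. Therefore $r^{-d_0}\min\{1,r/w\}^K\le C$. For small $\epsilon_1$ this implies $r<w$ and $r^{K-d_0}\le Cw^K$. If $K\le d_0$, that is impossible for small $w$. Otherwise, combine it with $n\ge cr^{-d}$. ∎

The two guarantees give information on the location of $S$, which a test does not. As a means of detection, however, they cost a power of $1/w$ more than (1).

### 3.2. Random regions with small overlap

**Definition 3.4.** (Regular set) A compact set $S$ is *regular* if it carries a probability measure $\tau$ with $\tau(B_r(x))\asymp r^{d_0}$ for $x\in S$ and $0<r\le1$.

Below, the regularity constants depend only on $d$ and $d_0$. By counting separated points, a regular subset of $[1/8,7/8]^d$ belongs to $\mathcal S(d_0,A_0)$ for some $A_0=A_0(d,d_0)$, and

$$
|B_{5w}(S)\cap B_r(x)|\le Cw^{d-d_0}r^{d_0}\qquad\text{for all }x\in\mathbb R^d,\ r>0.\tag{2}
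$$

Define the *overlap* $\Omega(S,S')=|B_w(S)\cap B_w(S')|$. Every $x\in B_w(S)$ has $\tau(B_{2w}(x))\ge cw^{d_0}$. Fubini's theorem therefore gives

$$
\Omega(S,S')\le Cw^{d-d_0}\,\tau(B_{3w}(S')).\tag{3}
$$

**Lemma 3.5.** *Suppose $(d,d_0)\ne(2,1)$. For every small $w$ there is a random regular set $S\subset[1/8,7/8]^d$, which is an arc if $d_0\ge1$, such that an independent copy $S'$ satisfies*

$$
\mathbb E\exp\{\theta\,n_*(w)\,\Omega(S,S')\}\le1+C\theta,\qquad0\le\theta\le c.\tag{4}
$$

*Proof.* **Step 1. A deterministic set.** Assouad [4, Proposition 4.4] proved that for $1/d<H<1$ there is a map $\gamma_0:[0,1]\to\mathbb R^d$ with $|\gamma_0(s)-\gamma_0(t)|\asymp|s-t|^H$. For $H=1$ we use a segment. Scale the image into $[1/4,3/4]^d$.

If $d_0\ge1$, take $H=1/d_0$ and $T=[0,1]$. If $d_0<1$, take $H=2/3$ and a self-similar Cantor set $T\subset[0,1]$ of dimension $2d_0/3$. In both cases $T$ carries a probability measure $\tau_0$ that gives mass of order $r^{Hd_0}$ to intervals of radius $r\le1$ centered in $T$.

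**Step 2. A random perturbation.** Let $r_j=2^{-jH}$ and choose $J$ with $r_J\asymp w$. Put $\sigma_j=r_j$ if $H<1$, and $\sigma_j=r_j^{3/4}r_J^{1/4}$ if $H=1$. With $\xi_{jk}$ independent and uniform in the unit ball of $\mathbb R^d$, define

$$
\gamma(t)=\gamma_0(t)+\eta\sum_{j=0}^J\sigma_j\sum_{k=0}^{2^j}\xi_{jk}\,(1-|2^jt-k|)_+.
$$

The perturbation is bounded by $C\eta$. Its increment between $s$ and $t$ is at most

$$
2\eta\sum_j\sigma_j\min\{1,2^j|s-t|\}\le C\eta|s-t|^H.
$$

For a small constant $\eta$ we thus have $|\gamma(s)-\gamma(t)|\asymp|s-t|^H$. So $S=\gamma(T)$ is regular, with $\tau$ the image of $\tau_0$, and lies in $[1/8,7/8]^d$.

**Step 3. Moments.** Fix $S'$ and let $Z=\tau_0\{t:\gamma(t)\in B_{3w}(S')\}$. Suppose $t-s\ge2^{1-j}$ with $j\le J$. Some tent function of level $j$ vanishes on $[0,s]$ and is at least $1/2$ at $t$. Given all the other coefficients, $\gamma(t)$ is uniform in a ball of radius comparable to $\sigma_j$. By (2),

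$$
\mathbb P\big(\gamma(t)\in B_{3w}(S')\ \big|\ \gamma|_{[0,s]}\big)\le C(w/\sigma_j)^{d-d_0}.
$$

The unconditional probability obeys this bound with $j=0$. Order the $k$ times in $Z^k$ and integrate them from last to first, grouping each gap by its dyadic size. This gives

$$
\mathbb EZ^k\le k!\,\kappa^k,\qquad\kappa=C\sum_{j=0}^Jr_j^{d_0}(w/\sigma_j)^{d-d_0}.
$$

The term $j=J$ also accounts for gaps shorter than $2^{1-J}$.

If $H<1$, then

$$
w^{d-d_0}\kappa\asymp w^{2(d-d_0)}\sum_jr_j^{2d_0-d}\asymp1/n_*(w).
$$

If $H=1$, then $d\ge3$, so $3(d-1)/4>1$ and

$$
w^{d-1}\kappa\asymp w^{d-1}\sum_jr_j(w/r_j)^{3(d-1)/4}\asymp w^d=1/n_*(w).
$$

By (3), the left side of (4) is at most $\sum_{k\ge0}(C\theta)^k$. ∎

For $d=2$ and $d_0=1$ this argument loses a logarithm. Step 2 needs $\sum_j\sigma_j/r_j\le C$, which makes $\sum_jr_j/\sigma_j$ at least of order $J^2$, whereas (4) requires order $J$. A different construction removes the loss.

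**Lemma 3.6.** *Let $(d,d_0)=(2,1)$. For every small $w$ there is a random polygonal arc $S\subset[0,1]\times[-1/4,1/4]$, joining $(0,0)$ to $(1,0)$, that satisfies (4). The length of every subarc is at most an absolute constant times the distance between its ends. In particular, $S$ is regular.*

The proof is in Appendix B. Applying the lemma with $2w$, halving the arc and translating it, we may place $S$ in $[1/8,7/8]^2$.

### 3.3. Main result

**Theorem 3.7.** *Let $d\ge2$, $0<d_0<d$, $K>0$, $A\ge A_0(d,d_0)$ and $0<\delta<1$. There are $c,C,w_0>0$ such that the following hold for $w<w_0$.*

*(A) If $n\le c\,n_*(w)$, every test has risk at least $1-\delta$. For $d_0\ge1$, this remains true when $\mathcal S$ is restricted to arcs.*

*(B) If $n\ge C\,n_*(w)$, some test has risk at most $\delta$.*

The proof is in Appendix A. The order of the zero, $K$, affects only the constants.

## 4. Unknown background

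The guarantee against false detection in [10] does not assume a uniform background. When $d_0\le d/2$, a little smoothness can replace that assumption here too. Fix $0<s\le1$ and $L\ge1$. Let $\mathcal G$ be the class of densities $g$ on $M$ with $1/L\le g\le L$ and $|g(x)-g(y)|\le L|x-y|^s$.

**Theorem 4.1.** *Let $d_0\le d/2$. Consider testing $f\in\mathcal G$ against $f\propto g\,(1-\phi_S)$, with $g\in\mathcal G$ and $S\in\mathcal S$ both unknown. Define the risk as the sum of the two worst-case error probabilities. Then Theorem 3.7 holds for this problem, with constants that also depend on $s$ and $L$.*

*Proof.* The lower bound follows from Theorem 3.7(A), since $1\in\mathcal G$. For the upper bound we reduce to the Poisson problem of Proposition A.1, with $\chi=s/5$. Let $n'=C_*n_*(w)$ be as in that proposition. Discarding observations, we may take $n=\lceil8Ln'\rceil$. Write $\phi=0$ under the null and $\phi=\phi_S$ otherwise.

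From half of the sample, form a histogram $\hat g$ on cubes of side comparable to $w^{1/4}$. Its bias for $g$ is at most $Cw^{s/4}+Cw^{d-d_0-d/4}\le Cw^{s/4}$. By Hoeffding's inequality, its random error exceeds $w^{1/4}$ somewhere with probability at most $Cw^{-d/4}\exp(-cnw^{(d+1)/2})$, which tends to zero. Condition on a histogram with $\|\hat g-g\|_\infty\le Cw^{s/4}$.

From the other half take a Poisson number of points with mean $2Ln'$. Enough points are available with probability tending to one. Keep a point at $x$ with probability $1/(2L\hat g(x))$. The result is a Poisson process of intensity

$$
n'f/\hat g=n'(1+e)(1-\phi),\qquad\|e\|_\infty\le Cw^{s/4}\le w^\chi.
$$

Proposition A.1 now applies. ∎

## 5. Connections to Other Areas

### 5.1. Paths in Gaussian noise

Attach independent normal variables of variance one to the grid $\{0,\dots,N\}^2$. Under the null, all means are zero. Under the alternative, the mean is $\mu>0$ along an unknown self-avoiding nearest-neighbor path from the left side to the right side, and zero elsewhere.

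Chatterjee and Zeitouni [6, Section 1.1 and Remark 1.3] show that such undirected crossings can be detected when $\mu\ge C(\log N)^{-1/2}$. The lower bound they record, due to Arias-Castro, Candès, Helgason and Zeitouni [2], requires $\mu\log N\sqrt{\log\log N}\to0$. Lemma 3.6 shows that the upper bound has the correct order.

**Corollary 5.1.** *If $\mu\sqrt{\log N}\to0$, the minimax risk for detecting an undirected crossing tends to one.*

*Proof.* Take the arc of Lemma 3.6 with $w=2/N$, dilate it by $N$, and shift it up by $N/2$. The corners of the grid squares that it meets contain a self-avoiding crossing. Choose one by a fixed rule.

The disc of radius $1/2$ about a common vertex of two such crossings lies within distance $2$ of both dilated arcs. So the number $X$ of common vertices is at most $CN^2\Omega(S,S')$. Under the null, the likelihood ratio of the mixture has mean one and second moment $\mathbb Ee^{\mu^2X}$. By (4), this is at most $1+C\mu^2\log N$, which tends to one. ∎

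Our arc need not be a graph, so the corollary makes no claim about directed paths.

### 5.2. Connections to existing research

The closest statistical work concerns an excess of signal along a thin set. Arias-Castro, Donoho and Huo [3] detect extra points on a smooth curve in a uniform cloud. Arias-Castro, Candès and Durand [1] study bands around smooth submanifolds and paths in Gaussian noise. For curves and paths, their bounds on the signal strength agree up to the power $3/2$ of a logarithm. Theorem 3.7 concerns classes defined by covering numbers alone, covers every $0<d_0<d$, and has no logarithmic gap.

Several of our tools come from this literature. Bounding the risk through an exponential moment of the overlap is the method of [2]. Lemma 3.5 adapts the unpredictable paths of Benjamini, Pemantle and Peres [5] and of Häggström and Mossel [7]. The role of $d/2$ in intersections of random sets is classical; see Peres [11]. Iterating quadratic statistics across scales is the idea of [6], who credit Lacoin [9]. We extend it to every dimension, to sets with no connectivity or regularity, and to a perturbed background.

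That the length of a curve is governed by the squares of its local deviations from a line underlies Jones's traveling salesman theorem [8]. To our knowledge, its use to obtain the overlap bound of Lemma 3.6 is new.

## 6. Conclusions

In the model of Section 3, formula (1) is the limit of any improvement on the covering method for detection. The dimension of the region acts in opposite directions on the two bounds we have proved. A larger $d_0$ raises the cost of the covering guarantees, and rules them out for small $w$ once $d_0\ge K$. In contrast, the optimal order is constant for $d_0<d/2$ and decreases from $d/2$ on.

We have not determined the best constants, or the rate for an unknown background when $d_0>d/2$. Our lower bounds use rough sets, and classes of smooth regions may be easier to detect.

## Appendix A. Proof of the Main Theorem

### Part (A) (Lower bound)

Draw $S$ as in Lemma 3.5 or Lemma 3.6, and let $\mathcal L$ be the likelihood ratio of the resulting mixture to $\mathbb P_0$. We have

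$$
\int_Mf_Sf_{S'}=1+\frac{\int\phi_S\phi_{S'}-q_Sq_{S'}}{(1-q_S)(1-q_{S'})}\le1+4\Omega(S,S').
$$

Hence $\mathbb E_0\mathcal L^2\le\mathbb E\exp\{4n\Omega(S,S')\}\le1+Cn/n_*(w)$ when $n/n_*(w)$ is small. Every test has risk at least $1-\frac12(\mathbb E_0\mathcal L^2-1)^{1/2}$. This proves (A).

### Part (B) (Upper bound)

First let $d_0>d/2$. Fix a dyadic $r$ so small that, for every $S\in\mathcal S$, the union $U$ of the dyadic cubes of side $r$ meeting $B_r(S)$ has volume at most $1/2$. For $w\le r$,

$$
\int_Uf_S=\frac{|U|-q_S}{1-q_S}\le|U|-q_S/2.
$$

Thus the vector of cube probabilities is at $\ell^1$ distance at least $cw^{d-d_0}$ from the uniform vector. The empirical vector has expected $\ell^1$ error at most $(r^{-d}/n)^{1/2}$. Reject when it is farther than $cw^{d-d_0}/2$ from the uniform vector. Markov's inequality gives (B).

For $d_0\le d/2$, (B) follows from the next proposition by the reduction in Section 4.

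**Proposition A.1.** *Let $d_0\le d/2$ and $0<\chi\le1$. Observe a Poisson process on $M$ of intensity $n'(1+e)(1-\phi)$, where $e$ is an unknown function with $|e|\le w^\chi$. If $n'=C_*n_*(w)$ for a large enough constant $C_*$, there is a test of $\phi=0$ against $\phi\in\{\phi_S:S\in\mathcal S\}$ whose error probabilities tend to zero uniformly as $w\to0$.*

*Proof.* Let $J$ be the least integer with $\sqrt d\,2^{-J}\le4^{-1/K}w$. Call the dyadic cubes of side $2^{-J}$ *cells*, and put $\lambda=n'2^{-Jd}$. On a cell meeting $S$ we have $\phi_S\ge3/4$.

**The case $d_0<d/2$.** Here $\lambda\ge cC_*$. For $S\in\mathcal S$, consider the collection of cells that meet $S$. It has at least $c2^{Jd_0}$ members. With their dyadic ancestors, they form a tree with at most $C2^{Jd_0}$ vertices. Listing the children of each vertex shows that there are at most $\exp(C2^{Jd_0})$ such collections.

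Reject if one of these collections, with $k$ cells say, contains at most $\lambda k/2$ points. Under the null, the Poisson tail bound gives rejection probability at most $\exp\{(C-c\lambda)2^{Jd_0}\}$, which tends to zero for large $C_*$. Under the alternative, the true collection has expected count at most $0.3\lambda k$, and Chebyshev's inequality applies.

**The case $d_0=d/2$.** Here $\lambda\asymp C_*/J$. Put $\rho=2^{d/2}\ge2$. A dyadic cube has *height* $i$ if it contains $\rho^{2i}$ cells. At most $A_1\rho^{J-i}$ cubes of height $i$ meet $B_w(S)$, for a constant $A_1$.

For a cell $x$ with count $N_x$, let $Y_x=(\lambda-N_x)/\sqrt\lambda$. These variables are independent, with variance at most $1+1/J$. Their means are $\nu^0_x=\mu^0_x+e^0_x$, where $\mu^0_x\ge0$ is $\sqrt\lambda$ times the average of $\phi$ on $x$, and $|e^0_x|\le2^{-\chi J}$. Under the alternative, $\sum_x\mu^0_x\ge c\sqrt\lambda\,\rho^J$.

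**Step 1. The statistic.** Define

$$
I=\lfloor\chi J/d\rfloor,\qquad k_*=\lceil\log_2\log_2J\rceil,\qquad l_k=\lfloor2^{-k}I/6\rfloor,\qquad i_0=0,\quad i_{k+1}=i_k+3l_k.
$$

For $k\le k_*$ we have $i_k\le I$ and $l_k\ge cJ/\log J$.

Suppose $Y_x$ is defined for the cubes $x$ of height $i_k$, and write $l=l_k$. Write $x\sim_jy$ if $x\ne y$ and both lie in one cube of height $i_k+j$. For a cube $Q$ of height $i_{k+1}$, put

$$
Y_Q=\sum_{x,y\subset Q}a_{xy}Y_xY_y,\qquad a_{xy}=\frac{\rho^{-3l}}{\sqrt{6l}}\sum_{j=l+1}^{2l}\rho^{-j}\,\mathbf 1\{x\sim_jy\}.
$$

Since $\sum_{j,j'}\rho^{-|j-j'|}\le3l$, we have

$$
2\sum_{x,y\subset Q}a_{xy}^2\le1,\qquad\sum_xa_{xy}\le\rho^{-l}/\sqrt l.\tag{5}
$$

The final statistic is $T=\rho^{-(J-i_{k_*})}\sum_QY_Q$, summed over the cubes of height $i_{k_*}$.

The variables at each height are independent, and $a_{xx}=0$. So their mean vectors $\nu^k$ obey the same quadratic recursion. Let $\mu^k$ be the vectors obtained by starting that recursion from $\mu^0$.

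For a vector $z$ indexed by the cubes of height $i_k$, let $\|z\|$ be the maximum of $\rho^{-j}\sum_{x\subset Q'}|z_x|$ over cubes $Q'$ of height $i_k+j\le I$, $j\ge0$. Then

$$
\sum_ya_{xy}|z_y|\le\sqrt l\,\rho^{-3l}\|z\|,\qquad\Big\|\Big(\sum_{x,y\subset Q}a_{xy}z_xz'_y\Big)_Q\Big\|\le\sqrt l\,\|z\|\,\|z'\|.\tag{6}
$$

Also $\|e^0\|\le\rho^I2^{-\chi J}\le2^{-\chi J/2}$.

**Step 2. Concentrated signals.** We first reject if some cube $Q'$ of height $j\le I$ has $\rho^{-j}\sum_{x\subset Q'}Y_x>J/2$, the sum being over cells. Under the null, the Poisson lower tail bounds the probability of this by $C2^{dJ}\exp(-cJ^2)$. If $\|\mu^0\|>J$, it happens with probability tending to one, by Chebyshev's inequality.

We may therefore assume $\|\mu^0\|\le J$. By (6), for $k\le k_*$,

$$
J\|\mu^k\|,\ J\|\nu^k\|\le(2J^2)^{2^k}\le\Gamma:=\exp(C\log^2J).
$$

Note that $\Gamma^2\rho^{-l_k}$ tends to zero faster than any power of $1/J$.

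**Step 3. Variance.** Let $V_k\ge1$ bound the variances at height $i_k$. Splitting $Y_Q$ into its uncorrelated linear and quadratic parts gives

$$
\operatorname{Var}Y_Q\le2V_k^2\sum_{x,y}a_{xy}^2+4V_k\sum_x\Big(\sum_ya_{xy}\nu^k_y\Big)^2\le V_k^2+4V_k\|\nu^k\|^2\rho^{-l}.
$$

Here we used (5), (6) and $\sum_{y\subset Q}|\nu^k_y|\le\rho^{3l}\|\nu^k\|$. We may thus take $V_{k+1}=(1+1/J)V_k^2$. Since $2^{k_*}\le2\log_2J$, it follows that $\operatorname{Var}T\le V_{k_*}\le2$.

**Step 4. Signal.** Under the alternative, let $\sigma_k=\rho^{-(J-i_k)}\sum_x\mu^k_x$. The vector $\mu^k$ is nonnegative and is supported on cubes meeting $B_w(S)$. By the Cauchy–Schwarz inequality,

$$
\sum_{x\sim_jy}\mu^k_x\mu^k_y\ge\frac{(\sum_x\mu^k_x)^2}{A_1\rho^{J-i_k-j}}-\sum_x(\mu^k_x)^2\ge\rho^{J-i_k}\Big(\frac{\rho^j\sigma_k^2}{A_1}-\Gamma\sigma_k\Big).
$$

If $\sigma_k\ge1/J$ and $j>l_k$, the subtracted term is at most half of the first. Summing over $j$ gives $\sigma_{k+1}\ge c_1\sqrt{J2^{-k}}\,\sigma_k^2$, where $c_1\le1$ does not depend on $C_*$.

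So $\theta_k=c_1\sqrt{J2^{-k-1}}\,\sigma_k$ satisfies $\theta_{k+1}\ge\theta_k^2$. For large $C_*$ we have $\theta_0\ge c\sqrt{\lambda J}\ge2$. By induction, $\theta_k\ge2^{2^k}$ and the condition $\sigma_k\ge1/J$ persists. Hence $\sigma_{k_*}\ge\sqrt J$.

**Step 5. The effect of $e$.** By (6), $\|\nu^{k_*}-\mu^{k_*}\|\le(2\Gamma)^{k_*}2^{-\chi J/2}=o(1)$. At most $A_1\rho^{J-i_{k_*}}$ of the final cubes meet $B_w(S)$, so their errors change $\mathbb ET$ by $o(1)$.

On any other final cube, and on all of them under the null, the mean is computed from $e^0$ alone. By (6), its absolute value is at most $(J2^{-\chi J/2})^{2^{k_*}}\le\rho^{-2J}$ for large $J$. These cubes also contribute $o(1)$.

Thus $\mathbb ET=o(1)$ under the null, and $\mathbb ET\ge\sqrt J-o(1)$ under the remaining alternatives. Rejecting also when $T>\sqrt J/2$ completes the test. ∎

## Appendix B. Proof of Lemma 3.6

Identify the plane with $\mathbb C$. Densities of complex variables are taken with respect to area. All constants in this appendix are absolute. Let $J$ be the least integer with $(3/4)^{J-1}\le w$, and put

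$$
\omega=J^{-1/2},\qquad a=1/10,\qquad\Lambda(r)=\max\{1,\log(1/r)\}.
$$

### Step 1. Construction

We repeatedly replace a segment by two sides of a flat random triangle. The total rotation at each vertex is reflected at $\pm a$, so that the arc cannot fold onto itself.

Let $F$ be the $4a$-periodic function with $F(x)=x$ on $[-a,a]$ and $F(x)=2a-x$ on $[a,3a]$. For binary words $v$ of length $|v|<J$, take independent variables $b_v$ uniform on $[1/3,2/3]$ and $\zeta_v$ uniform on $[-\omega,\omega]$. Start with the *state* $\Theta_\emptyset=0$ and the map $\psi_\emptyset(z)=z$, and set

$$
\Theta_{v0}=F(\Theta_v+\zeta_v),\qquad\Theta_{v1}=0,\qquad\alpha_v=b_v\exp\{i(\Theta_{v0}-\Theta_v)\},
$$

$$
\psi_{v0}(z)=\psi_v(\alpha_vz),\qquad\psi_{v1}(z)=\psi_v\big(1-(1-\alpha_v)z\big).
$$

Each $\psi_v$ is affine, with constant derivative $\psi'_v$. The segment $I_v=\psi_v([0,1])$ has length $\ell_v=|\psi'_v|$. Words of length $J$ are *leaves*. Let $S_v$ be the union of the segments of the leaves extending $v$, and let $S=S_\emptyset$.

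Given $\Theta_v$, the variable $\alpha_v$ has density at most $C/\omega$ on the set

$$
R=\{z:1/3\le|z|\le2/3,\ |\arg z|\le\omega\}.
$$

For $\alpha\in R$, both $|\alpha|$ and $|1-\alpha|$ lie in $[1/3,0.7]$, and $|\arg(1-\alpha)|\le2\omega$.

Define weights by $t_\emptyset=1$, $t_{v0}=b_vt_v$ and $t_{v1}=(1-b_v)t_v$. Since $1\le|1-\alpha_v|/(1-b_v)\le1+3\omega^2$ and $J\omega^2=1$,

$$
t_v\le\ell_v\le Ct_v,\qquad\operatorname{length}(S_v)\le C\ell_v.\tag{7}
$$

Let $D=\{z:\operatorname{dist}(z,[0,1])\le4\omega\}$. Then $\psi_{v0}(D)$ and $\psi_{v1}(D)$ lie in $\psi_v(D)$.

Viewed through $\psi_v^{-1}$, the subtree at $v$ is a copy of the construction with smaller depth and initial state $\Theta_v$. Steps 2 and 3 hold for every depth at most $J$ and every initial state in $[-a,a]$, so they apply to all subtrees.

### Step 2. Geometry

The *boundary words* are $u=0^k$ and $u=10^{k-1}$, with $k\ge1$. Their segments contain the endpoint $p=0$ or $p=1$, respectively. Every other nonempty word is *interior*, and has a unique form $u1v'$ with $u$ a boundary word.

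For a boundary word, $\psi_u(z)=\Pi z$ or $\psi_u(z)=1-\Pi z$, respectively. Here $|\Pi|=\ell_u$ and $|\arg\Pi|\le\min\{2a,2k\omega\}$. If $z\in D$, then $1-(1-\alpha_u)z$ has modulus in $[1/4,1+3\omega]$ and argument $O(\omega)$. Therefore $x=\psi_{u1}(z)$ satisfies

$$
|x-p|\asymp\ell_u,\qquad k\asymp\Lambda(|x-p|).\tag{8}
$$

Moreover, $x\in W$ if $p=0$, and $1-x\in W$ if $p=1$, where

$$
W=\big\{x\in D:\ 0<|x|\le3/4,\ |\arg x|\le\min\{3a,\,C_1\omega\Lambda(|x|)\}\big\}
$$

and $C_1\ge1$ is a large constant.

These sets, together with the two end segments, contain $S$. Hence $S\subset[0,1]\times[-1/4,1/4]$, and every $z\in S\setminus\{1\}$ has $|\arg(1-z)|\le3a$. The same angle bound holds throughout $W\cup(1-W)$.

The length of $S$ from $1$ to a point $z\in S$ is at most $C|1-z|$. For $z\in S_{u1}$ with $u=10^{k-1}$, this follows from (7) and (8). It is clear on the end segment at $1$, and on $S_0$ we have $|1-z|\ge1/4$.

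Suppose $z$ and $z'$ obey the angle bound and $\alpha\in R$. The points $x'=\alpha z$ and $y'=1-(1-\alpha)z'$ then satisfy

$$
|y'-x'|=|\alpha(1-z)+(1-\alpha)(1-z')|\ge\tfrac14\big(|1-z|+|1-z'|\big),\tag{9}
$$

since both summands have argument at most $1/2$ in absolute value.

Given two points on different leaf segments, apply (9) at the last common prefix of those leaves, and apply the length bound in its two children. The length of $S$ between the points is at most $C$ times their distance. This proves the geometric assertions of the lemma.

Finally, define

$$
G_0(x)=\frac{\mathbf 1_W(x)}{\omega|x|\sqrt{\Lambda(|x|)}},\qquad G(x)=G_0(x)+G_0(1-x).
$$

The function $G$ will serve as a bound for the mean density of the arc. Integration in polar coordinates gives

$$
\int G\asymp1,\qquad\int G(z)\,|1-z|^{-1/2}\,dz\le C.\tag{10}
$$

### Step 3. Position and direction of a segment

Let $R^*=\{z:1/C\le|z|\le C,\ |\arg z|\le C\omega\}$ for a large constant $C$. This set is invariant under $z\mapsto1/z$.

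**Lemma B.1.** *There are functions $G_u\ge0$, indexed by the boundary words, with $\sum_uG_u\le CG$ and the following property. For every $z\in D$, the pair $(\psi_{u1}(z),\psi'_{u1})$ has density at $(x,q)$ at most*

$$
\frac{G_u(x)}{\omega|x-p|^3}\,\mathbf 1\{q\in(p-x)R^*\}.
$$

*Proof.* Let $u=0^k$. Then $\Pi=t_u\exp\{i(\Theta_u-\Theta_\emptyset)\}$, and its modulus and argument are independent.

By the symmetry of the increments, $\Theta_u$ has the law of $F(\Theta_\emptyset+\Sigma_k)$, where $\Sigma_k$ is a sum of $k$ independent uniform variables on $[-\omega,\omega]$. The density of $\Sigma_k$ is unimodal, with maximum at most $C/(\omega\sqrt k)$. Preimages under $F$ form two arithmetic progressions of step $4a$. So the density of $\Theta_u$ is at most $C+C/(\omega\sqrt k)\le C/(\omega\sqrt k)$.

Conditioning on $t_{0^{k-1}}$ now shows that $\Pi$ has density at $y$ at most

$$
\frac{C\,\pi_k(|y|)}{\omega\sqrt k\,|y|^2},\qquad\pi_k(r)=\mathbb P(r/C\le t_{0^{k-1}}\le Cr).
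$$

We have $\sum_k\pi_k(r)\le C$, because $t_{0^k}$ decreases geometrically.

A bound of the same form holds for $u=10^{k-1}$. If $k\ge2$, then $\Pi$ is $1-\alpha_\emptyset$ times an independent product of the kind just treated. If $k=1$, then $\Pi=1-\alpha_\emptyset$ has density at most $C/\omega$.

Given $\Pi$, the variable $\beta=1-\alpha_u$ has density at most $C/\omega$. For $p=0$ our pair is $(\Pi-\Pi\beta z,-\Pi\beta)$, and for $p=1$ it is $(1-\Pi+\Pi\beta z,\Pi\beta)$. In both cases the map from $(\Pi,\beta)$ is injective, with real Jacobian $|\Pi|^2$. Also $q/(p-x)=\beta/(1-\beta z)\in R^*$. By (8), we may take $G_u(x)=C\pi_k(|x-p|)G(x)$, after enlarging the constant in $\pi_k$. ∎

The next lemma expresses the random walk of the direction across scales. Its factor $\Lambda^{-1/2}$ is what gives the exact power of the logarithm.

**Lemma B.2.** *For every nonzero $y\in\mathbb C$,*

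$$
\mathbb E\,\#\{v:\psi'_v\in yR^*\}\le\frac{C\,\mathbf 1\{|y|\le C\}}{|y|\sqrt{\Lambda(|y|)}}.
$$

*Proof.* By (7), a counted word has $t_v\asymp|y|$. Call a word with this property *eligible*. Each branch contains a bounded number of eligible words. So those extending a given word $u$ have total weight at most $Ct_u$, and there are at most $Ct_u/|y|$ of them. This proves the lemma when $\Lambda(|y|)$ is bounded.

Otherwise, let $m=\lfloor\Lambda(|y|)/4\rfloor$. Eligible words have length at least $2m$, so we may assume $m\le J$. Split the first $2m$ letters of a word into $m$ pairs. Call the word *good* if at least $m/8$ of the pairs are $11$. Since $\mathbb Et_u=2^{-|u|}$, Chebyshev's inequality shows that the words of length $2m$ that are not good have expected total weight at most $C/m$. Their eligible extensions contribute at most $C/(m|y|)$.

Now condition on all the $b_u$, and fix a good eligible word $v$. Each pair $11$ gives a prefix $u$ that ends in $1$ and is followed by $1$. Since $\Theta_u=\Theta_{u1}=0$, the variable $\zeta_u$ enters $\arg\psi'_v$ only through the summand $\arg(1-b_ue^{i\zeta_u})$. These summands are independent of each other and of the remaining ones. They are symmetric, are bounded by $2\omega$, and have variance at least $c\omega^2$. Hence

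$$
|\mathbb E\exp(ij\arg\psi'_v)|\le\exp(-cmj^2\omega^2)\qquad\text{for integers }|j|\le1/(2\omega).
$$

Bound the indicator of a circular arc of length $C\omega$ by $C\omega$ times a bounded sum of translated Fejér kernels of order $\lfloor1/(2\omega)\rfloor$. The probability that $\arg\psi'_v$ lies in that arc is then at most

$$
C\omega\sum_{j\in\mathbb Z}\exp(-cmj^2\omega^2)\le C\omega+C/\sqrt m\le C/\sqrt m.
$$

There are at most $C/|y|$ eligible words, and the lemma follows. ∎

### Step 4. First and second order estimates

Fix the independent copy $S'$, and put

$$
h=w^{-1}\mathbf 1_{B_{5w}(S')},\qquad h_v=\ell_v\,h\circ\psi_v,\qquad m_v=\int Gh_v.
$$

By (2), every $h_v$ satisfies $h_v\le1/w$ and $\int_{B_r(x)}h_v\le Cr$ for all $x$ and $r$. Consequently, for $0<r\le2$,

$$
\int_{|y-x|\le Cr}\frac{h_v(y)\,dy}{|y-x|\sqrt{\Lambda(|y-x|/r)}}\le C\sqrt J.\tag{11}
$$

Indeed, the $j$th dyadic annulus contributes at most $Cj^{-1/2}$. After $J$ annuli, the remaining disc has radius at most $Cw$ and contributes at most $C$. In particular,

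$$
m_v\le C\sqrt J/\omega=CJ.\tag{12}
$$

For a leaf $v$, let $Z_v=\ell_v/w\le1$ if $I_v$ meets $B_{3w}(S')$, and let $Z_v=0$ otherwise. For other words, let $Z_v=Z_{v0}+Z_{v1}$. Applying (3) to normalized length gives

$$
\Omega(S,S')\le Cw^2Z_\emptyset.\tag{13}
$$

If a leaf $v$ with parent $u$ has $Z_v>0$, then $\psi_u(D)\subset B_{5w}(S')$. So, by (10),

$$
Z_v\le Cm_{v'}\quad\text{when $v$ is a leaf and $v'$ is $v$, its sibling or its parent.}\tag{14}
$$

Let $\mathbb E_v$ denote expectation given the variables attached to the proper prefixes of $v$. We claim that

$$
\mathbb E_vZ_v\le C_2m_v,\qquad\mathbb E_v\sum_{v'}m_{v'0}\,m_{v'1}\le C_3Jm_v,\tag{15}
$$

where $v'$ runs over the proper extensions of $v$ that are not leaves. Replacing $h$ by $h_v$, we may regard $v$ as the root of a tree with arbitrary depth and initial state. We write $m=\int Gh$ for the value at this root.

**The first inequality.** Integrating Lemma B.1 over $q$ gives

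$$
\mathbb E\big[\ell_{u1}\,h(\psi_{u1}(z))\big]\le C\int G_uh,\qquad z\in D.\tag{16}
$$

For an interior word $u1v'$, write $\psi_{u1v'}=\psi_{u1}\circ\tilde\psi_{v'}$. Since $\Theta_{u1}=0$, the maps $\tilde\psi_{v'}$ form a copy of the construction that is independent of $\psi_{u1}$. They send $D$ into $D$.

Condition on these maps and apply (16) at $\tilde\psi_{v'}(z)$. Multiply by $|\tilde\psi'_{v'}|G(z)$, integrate over $z$, and sum over leaves using (7). The sum of $\mathbb Em_v$ over the interior leaves is then at most $C\sum_u\int G_uh\le Cm$.

If the depth is at least two, each boundary leaf has an interior sibling, so (14) gives $\mathbb EZ_\emptyset\le Cm$. For depth zero or one, this follows directly from (14).

**The second inequality.** For boundary words, (12), (16) and (10) give

$$
\sum_u\mathbb E\,m_{u0}m_{u1}\le CJ\sum_u\mathbb Em_{u1}\le CJm.
$$

For interior words, we first prove that distinct points $x',y'\in D$ satisfy

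$$
\sum_{v\text{ interior}}\mathbb E\big[\ell_v^2\,h(\psi_v(x'))\,h(\psi_v(y'))\big]\le\frac{CJm}{|x'-y'|}.\tag{17}
$$

Write $v=u1v'$, condition on $\tilde\psi=\tilde\psi_{v'}$, and apply Lemma B.1 with $z=\tilde\psi(x')$. In its notation,

$$
\psi_v(x')=x,\qquad\psi_v(y')=y:=x+q\,\tilde\psi'\,(y'-x'),\qquad\ell_v=|q\tilde\psi'|\le C|x-p|\,|\tilde\psi'|.
$$

Changing variables from $q$ to $y$ bounds the conditional expectation by

$$
C\iint\frac{G_u(x)h(x)h(y)}{\omega|x-p|\,|x'-y'|^2}\ \mathbf 1\Big\{\tilde\psi'\in\frac{y-x}{(p-x)(y'-x')}R^*\Big\}\,dy\,dx.
$$

Take expectations and sum over $v'$ by Lemma B.2. With $r=|x-p|\,|x'-y'|\le2$, the result is at most

$$
\frac{C}{\omega|x'-y'|}\int G_u(x)h(x)\int_{|y-x|\le Cr}\frac{h(y)\,dy}{|y-x|\sqrt{\Lambda(|y-x|/r)}}\,dx.
$$

Now use (11) and $\sqrt J/\omega=J$, and sum over $u$. This proves (17).

By definition,

$$
m_{v0}m_{v1}\le\ell_v^2\iint G(z)G(z')\,h\big(\psi_v(\alpha_vz)\big)\,h\big(\psi_v(1-(1-\alpha_v)z')\big)\,dz\,dz'.
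$$

Given $\psi_v$, the law of $\alpha_v$ is at most $C$ times the uniform law on $R$. It therefore suffices to bound the expected sum with every $\alpha_v$ in this display replaced by one fixed $\alpha\in R$. By (17), (9) and (10), the sum over interior words is at most

$$
CJm\iint\frac{G(z)G(z')}{|1-z|^{1/2}\,|1-z'|^{1/2}}\,dz\,dz'\le CJm.
$$

This proves (15).

### Step 5. The exponential moment

Let $0\le\lambda\le c/J$ and $U_v=\mathbb E_v\exp(\lambda Z_v)-1$. We show by induction from the leaves that, for small $c$,

$$
U_v\le8C_2\lambda m_v.\tag{18}
$$

At a leaf, $U_v\le2\lambda Z_v\le2C_2\lambda m_v$. At any other word, the two subtrees are conditionally independent, so

$$
U_v=\mathbb E_v\big[U_{v0}+U_{v1}+U_{v0}U_{v1}\big].
$$

Iterate this identity down to the leaves. With $v'$ as in (15), we obtain

$$
U_v\le2\lambda\,\mathbb E_vZ_v+\mathbb E_v[U_{v0}U_{v1}]+\mathbb E_v\sum_{v'}U_{v'0}U_{v'1}.
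$$

The induction hypothesis and (12) give $U_{v1}\le1/2$. Also $\mathbb E_vU_{v0}\le U_v$. So the middle term is at most $U_v/2$. Applying (15) and the induction hypothesis to the other two terms,

$$
U_v\le4C_2\lambda m_v+2(8C_2\lambda)^2C_3Jm_v\le8C_2\lambda m_v
$$

when $c$ is small. This proves (18).

At the root, (18) and (12) give $\mathbb E\exp(\lambda Z_\emptyset)\le1+C\lambda J$, for every realization of $S'$. By (13), $n_*(w)\,\Omega(S,S')\le CZ_\emptyset/J$. Taking $\lambda=C\theta/J$ and averaging over $S'$ proves (4). ∎
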